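\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ve{\varepsilon}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\be{\mathbf{e}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\logit}{logit}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{The shadow of a shadow price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what happens when the shadow price of Gerhold, Muhle-Karbe and Schachermayer [\emph{Finance Stoch.}~17, 2013] is itself subjected to proportional transaction costs. For logarithmic utility in the Black-Scholes model with Merton proportion $0<\theta\neq1$, the new market has exactly one shadow price: that of the original stock for the compounded spread. This composition law holds for spreads of any size. It extends to Merton proportions which are positive, bounded $C^1$-functions of the log price, provided that $\Gamma=\theta(1-\theta)-\theta'$ is bounded away from zero. It fails for some arbitrarily small spreads if $\theta$ is smooth and $\Gamma$ has a zero with $\Gamma'\Gamma''\neq0$, as in the exponential Ornstein-Uhlenbeck model. For power utility in the Black-Scholes model, we determine exactly when the explicit long-run shadow prices compose. They always do for Merton proportions in $(0,1)$. For a fixed Merton proportion above one and fixed spreads, they do not if risk aversion is large.
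\end{abstract}

\maketitle

\section{Introduction}

Portfolio choice under proportional transaction costs starts from two pieces of data. One is a price model. We take a bond with constant price one and a stock $S=e^Y$ satisfying
\begin{equation}\label{eq:model}
dS_t/S_t=\theta(Y_t)\sigma_t^2\,dt+\sigma_t\,dW_t,\qquad S_0=1.
\end{equation}
The Brownian motion $W$ lives on a filtered space satisfying the usual conditions, $\theta:\R\to\R$ is a $C^1$-function, and $Y$ is assumed not to explode. The volatility $\sigma>0$ is progressively measurable with $\int_0^t\sigma_s^2ds<\infty$ for all $t$ and $\int_0^\infty\sigma_s^2ds=\infty$. Constant $\theta$ and $\sigma$ give the Black-Scholes model.

Without frictions, an investor with logarithmic utility holds the \emph{Merton proportion} $\theta(Y)$ of her wealth $V$ in the stock. Her number of shares then has diffusion coefficient $-\Gamma(Y)\sigma V/S$, where
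\begin{equation}\label{eq:Gamma}
\Gamma=\theta(1-\theta)-\theta'.
\end{equation}
So she trades against price moves where $\Gamma>0$ and follows them where $\Gamma<0$.

The other piece of data is a spread $\lambda\in(0,1)$: shares cost $S$ and can be sold for $(1-\lambda)S$. We write $\ve=-\log(1-\lambda)$ throughout. A \emph{strategy} is an adapted c\`adl\`ag process $\varphi=(\varphi^0,\varphi^1)$ of finite variation, counting bonds and shares, with $\varphi_{0-}=(x,0)$ for a fixed $x>0$. The dual approach looks for a frictionless price whose log-optimal portfolio can be implemented in spite of the spread. We need this notion for ask prices other than $S$ as well.

\begin{definition}\label{def:shadow}
Let $P$ be continuous, adapted and strictly positive. A \emph{shadow price} for $((1-\lambda)P,P)$ is a continuous semimartingale $\tilde S$ with values in $[(1-\lambda)P,P]$, for which there is a strategy $\varphi$ with the following properties.
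\begin{enumerate}
\item[(i)] We have $d\varphi^0+\tilde S\,d\varphi^1=0$. Purchases occur only on $\{\tilde S=P\}$ and sales only on $\{\tilde S=(1-\lambda)P\}$.
\item[(ii)] The liquidation value $\varphi^0+\min\{\varphi^1P,\varphi^1(1-\lambda)P\}$ is nonnegative.
\item[(iii)] The wealth $\tilde V=\varphi^0+\varphi^1\tilde S$ is strictly positive, and $Z=(1,\tilde S)/\tilde V$ is a local martingale.
\end{enumerate}
\end{definition}

Property (iii) says that $\varphi$ is the num\'eraire portfolio for $\tilde S$, the horizon-free form of log-optimality (cf.~\cite{KK}). Thus we are using \cite[Definition~1.6]{GMS}, with solvency added and without prescribing $\tilde S_0$.

Kallsen and Muhle-Karbe~\cite{KMK} used shadow prices to solve the Black-Scholes consumption problem. For the growth rate problem of Taksar, Klass and Assaf~\cite{TKA}, Gerhold, Muhle-Karbe and Schachermayer~\cite{GMS} found a shadow price $\tilde S^\lambda$ which is an explicit function of $S$ and its running extrema. Although it touches both sides of the spread, it is an It\^o process with bounded coefficients, defined for all times. It is therefore a perfectly reasonable stock price, and we may impose a spread $\lambda'$ on \emph{it}. What is the shadow price of the resulting market? The simplest conceivable answer is
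\begin{equation}\label{eq:law}
\tilde S^{\lambda\oplus\lambda'},\qquad\text{where}\quad 1-\lambda\oplus\lambda'=(1-\lambda)(1-\lambda').
\end{equation}
We call this the \emph{composition law}. In economic terms, it allows an investor who faces a spread and a transaction tax to absorb the spread into a frictionless price first, and to deal with the tax afterwards.

Duality does not suggest such a law. A shadow price is least favourable among all prices within the spread, and there is no evident reason why minimizing in two steps should lead to the overall minimum. Indeed, \eqref{eq:law} requires
\begin{equation}\label{eq:nest}
(1-\lambda')\tilde S^\lambda_t\le\tilde S_t^{\lambda\oplus\lambda'}\le\tilde S_t^\lambda,\qquad t\ge0,
\end{equation}
which compares the solutions of two different control problems path by path.

Earlier comparisons between spreads concern value functions and trading boundaries in the Black-Scholes model; see Hobson, Tse and Zhu~\cite{HTZ} for the infinite horizon, and Li~\cite{Li} and the references there for finite horizons. Explicit long-run shadow prices for power utility were obtained in~\cite{GGMS}, and a construction for logarithmic utility and the exponential Ornstein-Uhlenbeck process was announced in~\cite{Cz}. For general continuous prices, there are existence theorems on finite horizons~\cite{CSY} and small-cost asymptotics~\cite{KMK2}. We are not aware of any previous study of \eqref{eq:law} or \eqref{eq:nest}. The nearest analogue comes from image processing: total variation denoising is a semigroup in its regularization parameter on an interval~\cite{SGG}, but not on general graphs~\cite{KSS}.

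\medskip

Shadow prices need not be unique in general (cf.~\cite{BCKM}). Before speaking of \emph{the} shadow of a shadow, we therefore record a criterion for uniqueness. Its proof adapts the usual argument for the uniqueness of the num\'eraire portfolio.

\begin{proposition}\label{prop:unique}
Let $\tilde S$ be a shadow price for $((1-\lambda)P,P)$ with strategy $\varphi$. Suppose that, almost surely,
\begin{enumerate}
\item[(a)] $\langle\tilde S\rangle$ is strictly increasing;
\item[(b)] $\varphi$ both buys and sells at arbitrarily late times;
\item[(c)] from each time $t$ until $\tau_t=\inf\{s>t:\varphi_s\ne\varphi_t\}$, both $P$ and the reciprocal of the liquidation value are bounded by a finite $\mathcal F_t$-measurable variable.
\end{enumerate}
Then every shadow price $\tilde S'$, with strategy $\varphi'$, satisfies $(\tilde S',\varphi')=(\tilde S,\varphi)$.
\end{proposition}

\begin{proof}
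Put $X=Z\cdot\varphi'$ and $X'=Z'\cdot\varphi$. We have $dX=\varphi'_-\cdot dZ+Z^0(\tilde S-\tilde S')\,d\varphi'^1$, and the last term is nonpositive by (i). Together with (ii), this shows that $X$ is a nonnegative supermartingale with $X_0\le1$. The same holds for $X'$.

The continuous process $\tilde S-\tilde S'$ is nonnegative when $\varphi$ buys and nonpositive when $\varphi$ sells. By (b) it has arbitrarily large zeros, and at each of them $XX'=1$. Hence $X_\infty X'_\infty=1$ and $\E[X_\infty+1/X_\infty]\le2$. This forces $X_\infty=1$ and thus $X\equiv1$, that is,
\[
(\varphi'^0-\varphi^0)+(\varphi'^1-\varphi^1)\tilde S=0.
\]
Taking continuous quadratic variations gives $\int(\varphi'^1-\varphi^1)^2d\langle\tilde S\rangle=0$. By (a) and right-continuity, $\varphi'=\varphi$.

By (i) and continuity, $\tilde S$ and $\tilde S'$ now agree on the support of $|d\varphi^1|$, which contains the finite time $\tau_t$. So $Z_{\tau_t}=Z'_{\tau_t}$. By (c), both $Z$ and $Z'$ have an $\mathcal F_t$-measurable bound on $[t,\tau_t]$. Optional stopping yields $Z_t=Z'_t$.
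\end{proof}

Our main result, Theorem~\ref{thm:main}, is that the composition law holds \emph{exactly}, for all $\lambda,\lambda'\in(0,1)$, under the assumption
\begin{equation}\label{A}
\theta\text{ is positive and bounded, and }\inf_{\R}|\Gamma|>0. \tag{A}
\end{equation}
This covers the Black-Scholes model with $0<\theta\ne1$. It also covers, for instance, every decreasing $\theta$ with values in a compact subset of $(0,1)$, and every increasing $\theta$ with values in a compact subset of $(1,\infty)$. The reason behind the law is that the logarithmic ratio of true volatility and shadow volatility solves a Dirichlet problem on the current no-trade interval, and that this problem obeys a maximum principle.

Section~\ref{sec:drag} describes how no-trade intervals move. The Dirichlet problem is derived in Section~\ref{sec:heur} and solved in Section~\ref{sec:cand}. In Section~\ref{sec:main} we obtain the shadow price in closed form, up to a scalar equation, and prove the law. We also find that shadow volatilities and trading times depend monotonically on the spread, on every path.

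Section~\ref{sec:limits} shows where the law ends. It fails at every nondegenerate zero of $\Gamma$ (Theorem~\ref{thm:fail}), which leads to a characterization within a class of smooth models (Corollary~\ref{cor:iff}). For power utility in the Black-Scholes model, Theorem~\ref{thm:power} gives a necessary and sufficient condition. Degenerate zeros of $\Gamma$, jumps and intermediate consumption are not treated here.

\section{Dragging an interval along a path}\label{sec:drag}

Let $U$ be an increasing homeomorphism of $\R$ with $0<U(m)-m\le H$ for a constant $H$, and let $I_0=[m_0,U(m_0)]$ contain $Y_0$. We construct intervals
\[
I_t=[m_t,M_t]\ni Y_t,\qquad M_t=U(m_t),
\]
which move to the left only when $Y=m$, and to the right only when $Y=M$.

As in \cite[Section~2]{GMS}, we alternate between running extrema. Put $m_t=m_0\wedge\min_{s\le t}Y_s$ until $Y$ first meets $U(m)$. From that time on, let $M$ be the running maximum of $Y$, until $Y$ meets $U^{-1}(M)$. Then return to the running minimum, and so on. Since $U(m)-m$ is bounded away from zero on compact sets and $Y$ is continuous, the switching times do not accumulate. Hence $m$ and $M$ are continuous, adapted and of finite variation. We say that $I$ is \emph{dragged along $Y$}. For intervals of constant length this is the play operator of hysteresis theory, for which part (i) below is classical (cf.~\cite{BS}).

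\begin{lemma}\label{lem:drag}
\begin{enumerate}
\item[(i)] Let $I$ and $\hat I$ be dragged along $Y$ using $U\le\hat U$. If $I_0\subset\hat I_0$, then $I_t\subset\hat I_t$ for all $t$.
\item[(ii)] If $\theta$ is bounded, then $I$ almost surely moves in both directions at arbitrarily late times.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $\hat m_t>m_t$, and let $s<t$ be the last time of equality. On $(s,t]$ we have $m<\hat m\le Y\le U(m)<\hat U(\hat m)$. So $I$ does not move to the left and $\hat I$ does not move to the right. Then $\hat m-m$ cannot have increased, a contradiction. The right endpoints are treated symmetrically.

(ii) In the clock $\int\sigma^2dt$, the process $Y$ is a Brownian motion plus a bounded drift. It therefore rises and falls by more than $H$ at arbitrarily late times.
\end{proof}

\section{Heuristic derivation of the Dirichlet problem}\label{sec:heur}

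We now look for the form of the shadow price between two trades. The ansatz is only a guess at this stage, but the identities \eqref{eq:lin}--\eqref{eq:c} are exact and will be used later.

The function $\psi(y)=\exp\int_0^y(\theta-\frac12)$ solves the linear equation
\begin{equation}\label{eq:lin}
z''=(\tfrac14-\Gamma)z.
\end{equation}
For any other solution $z$, the ratio $f=z/\psi$ satisfies $f''+(2\theta-1)f'=0$, so that $f(Y)$ is a local martingale. It is thus natural to expect that, between trades, $Z$ is a multiple of $z(Y)/\psi(Y)$, where $z=(z^0,z^1)$ is a pair of positive solutions of \eqref{eq:lin}. We normalize the Wronskian $z^0(z^1)'-z^1(z^0)'$ to be one. Writing $G=\log(z^1/z^0)$ and $\ell=\log(z^0z^1)$, this means
\begin{equation}\label{eq:zG}
z^0=e^{(\ell-G)/2},\qquad z^1=e^{(\ell+G)/2},\qquad G'=e^{-\ell}.
\end{equation}
The candidate shadow price is $e^{G(Y)}$, and its volatility is $\sigma e^{-\ell(Y)}$. Functions of the form \eqref{eq:zG} satisfy $4(z^i)''/z^i=2\ell''+(\ell')^2+e^{-2\ell}$. Hence they solve \eqref{eq:lin} if and only if
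\begin{equation}\label{eq:ell}
2\ell''+(\ell')^2=1-4\Gamma-e^{-2\ell}.
\end{equation}
This is the classical Ermakov-Pinney equation for $e^{\ell/2}$.

Since $Z\cdot\varphi=1$, the holdings should be proportional to the constant vector $c=(c^0,c^1)$ defined by $\psi=c\cdot z$. Taking Wronskians with $z^1$ and $z^0$, we find that
\begin{equation}\label{eq:c}
c^0=z^1\psi\,(1-\theta+\tfrac12\ell'),\qquad c^1=z^0\psi\,(\theta-\tfrac12\ell')\qquad\text{at each zero of }\ell.
\end{equation}

Finally, suppose that the next trade is a purchase if $Y$ reaches $a$, and a sale if $Y$ reaches $b$. The smooth pasting conditions of~\cite{GMS} ask for $G(a)=a$, $G(b)=b-\ve$ and $G'(a)=G'(b)=1$. In terms of $\ell$, they become
\begin{equation}\label{eq:dir}
\ell(a)=\ell(b)=0,\qquad\int_a^b(1-e^{-\ell})=\ve.
\end{equation}
The spread appears neither in \eqref{eq:ell} nor in the boundary values. It only selects the interval. We can therefore compare spreads by comparing solutions of one Dirichlet problem on different intervals.

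\section{Existence and monotonicity of the candidates}\label{sec:cand}

Assume \eqref{A} in this section and the next. Given an interval $I=[m,M]$ with $m<M$, label its endpoints by
\[
(a,b)=(m,M)\quad\text{if }\Gamma>0,\qquad(a,b)=(M,m)\quad\text{if }\Gamma<0.
\]
Put $\be(s)=(e^{-s/2},e^{s/2})$ and
\[
K(a,b)=\psi(a)\psi(b)\int_a^b\psi^{-2},\qquad r=2\arsinh\big(\tfrac12K(a,b)\big).
\]
Note that $r$ has the sign of $b-a$. Our candidate is
\begin{equation}\label{eq:zI}
z_I(y)=\frac{K(y,b)\,\be(a)+K(a,y)\,\be(a+r)}{K(a,b)}.
\end{equation}
It is $C^2$ in $(y,a,b)$. Both components solve \eqref{eq:lin} and are positive on $I$. The Wronskian of $K(\cdot,b)$ and $K(a,\cdot)$ is $K(a,b)$, so that of $z_I$ is $2\sinh(r/2)/K(a,b)=1$.

Define $G_I$, $\ell_I$ and $c_I$ as in Section~\ref{sec:heur}. Then $\ell_I$ solves \eqref{eq:ell} and vanishes at $a$ and $b$, while $G_I(a)=a$ and $G_I(b)=a+r$.

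\begin{lemma}\label{lem:max}
\begin{enumerate}
\item[(i)] In the interior of $I$, the function $\ell_I$ has the strict sign of $\Gamma$. Moreover, $\ell_I'(a)>0>\ell_I'(b)$.
\item[(ii)] If $I\subset\hat I$, then $|\ell_I|\le|\ell_{\hat I}|$ on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma>0$. At an interior minimum with $\ell_I\le0$, equation \eqref{eq:ell} would give $\ell_I''<0$. So $\ell_I>0$ in the interior. If $\ell_I'$ vanished at an endpoint, we would have $\ell_I''=-2\Gamma<0$ there, and $\ell_I$ would be negative nearby. This proves (i).

By (i), $\ell_I-\ell_{\hat I}\le0$ at the endpoints of $I$. At a positive interior maximum of this difference the first derivatives would agree, and hence
\[
2(\ell_I-\ell_{\hat I})''=e^{-2\ell_{\hat I}}-e^{-2\ell_I}>0,
\]
which is impossible. For $\Gamma<0$, exchange maxima and minima and reverse the signs.
\end{proof}

Set $k_I=|1-e^{-\ell_I}|$. The lemma shows that
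\begin{equation}\label{eq:k}
k_I\le k_{\hat I}\quad\text{on }I\subset\hat I,\qquad\text{and}\qquad A(I):=\int_Ik_I=\int_a^b(1-G_I')=b-a-r.
\end{equation}
The remaining condition in \eqref{eq:dir} is $A(I)=\ve$, that is, the scalar equation
\begin{equation}\label{eq:scalar}
\psi(a)\psi(b)\int_a^b\psi^{-2}=2\sinh\frac{b-a-\ve}{2}.
\end{equation}

\begin{lemma}\label{lem:U}
For each $\ve>0$ there is an increasing homeomorphism $U_\ve$ of $\R$ such that $A([m,M])=\ve$ if and only if $M=U_\ve(m)$. The difference $U_\ve(m)-m$ is positive, bounded in $m$, and increasing in $\ve$.
\end{lemma}

\begin{proof}
By \eqref{eq:k}, $A$ is continuous and strictly increasing under inclusion. It tends to zero as $I$ shrinks to a point. We claim that $A(I)\to\infty$ as the length $s$ of $I$ tends to infinity, uniformly in its position.

The function $f(s)=K(m,m+s)$ is positive for $s>0$ and satisfies $f(0)=0$, $f'(0)=1$ and $f''=(\frac14-\Gamma(m+\cdot))f$. If $\Gamma>0$, choose $\nu\in(0,\frac12)$ with $\frac14-\Gamma\le\nu^2$. Variation of constants gives $f(s)\le\sinh(\nu s)/\nu$, whence $A(I)\ge(1-2\nu)s-C$ with $C$ depending only on $\nu$. If $\Gamma<0$, choose $\nu>\frac12$ with $\frac14-\Gamma\ge\nu^2$. Then $f(s)\ge\sinh(\nu s)/\nu$ and $A(I)\ge(2\nu-1)s-C$.

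Thus every point is the left endpoint of exactly one interval with $A(I)=\ve$, and the right endpoint of exactly one. These intervals have bounded length, and none contains another. So $U_\ve$ is an increasing bijection, and the assertions follow.
\end{proof}

\begin{lemma}\label{lem:solv}
We have $c_I^1>0$, and $c_I^0+c_I^1e^{y-A(I)}>0$ for all $y\in I$.
\end{lemma}

\begin{proof}
Evaluating \eqref{eq:c} at $b$ gives $c_I^1>0$. If $\Gamma<0$, then $y\ge b$, so the second expression is at least $c_I^0+c_I^1e^{G_I(b)}=\psi(b)/z_I^0(b)>0$.

If $\Gamma>0$, then $\theta<1$. Indeed, $\theta'\le-\inf\Gamma$ wherever $\theta\ge1$, so that $\theta$ would be unbounded to the left of any such point. Evaluating \eqref{eq:c} at $a$ now gives $c_I^0>0$.
\end{proof}

\section{The shadow price and its shadow}\label{sec:main}

Fix $\lambda\in(0,1)$. Drag an interval $I_t$ along $Y$ using $U_\ve$, starting from the position in which $a_0=Y_0=0$. We abbreviate $z_{I_t}$ by $z_t$, and similarly for $G$, $\ell$, $k$ and $c$. Let $N$ be the positive continuous process of finite variation with $N_0=x$ and
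\begin{equation}\label{eq:N}
\frac{dN_t}{N_t}=-\tfrac12\,\mathbf 1_{\{Y_t=a_t\}}\,\ell_t'(a_t)\,da_t-\tfrac12\,\mathbf 1_{\{Y_t=b_t\}}\,\ell_t'(b_t)\,db_t.
\end{equation}

\begin{theorem}\label{thm:shadow}
Assume \eqref{A}. For every $\lambda\in(0,1)$, the pair $((1-\lambda)S,S)$ has exactly one shadow price. This price and its strategy are
\[
\tilde S_t^\lambda=e^{G_t(Y_t)},\qquad\varphi^\lambda_t=N_tc_t.
\]
\end{theorem}

\begin{proof}
We drop the index $\lambda$. Writing $[p,q]$ for the segment between $p$ and $q$, in either order, we have
\begin{equation}\label{eq:areas}
\log\frac{S_t}{\tilde S_t}=\int_{[a_t,Y_t]}k_t,\qquad\log\frac{\tilde S_t}{(1-\lambda)S_t}=\int_{[Y_t,b_t]}k_t.
\end{equation}
So $\tilde S$ lies in the spread, and equals the ask on $\{Y=a\}$ and the bid on $\{Y=b\}$. From $c\cdot z=\psi$ we get
\[
\tilde V_t=\frac{N_t\psi(Y_t)}{z_t^0(Y_t)}>0,\qquad Z_t=\frac{z_t(Y_t)}{N_t\psi(Y_t)}.
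\]
In particular $\tilde V_0=x$. By Lemma~\ref{lem:solv}, the initial trade is a purchase, made at the price $\tilde S_0=S_0$, and the liquidation value is always strictly positive.

Next we show that $Z$ is a local martingale. Let $d_Iz(y)=\partial_az_I(y)\,da+\partial_bz_I(y)\,db$ be the change in $z_t(y)$ caused by the motion of the interval. Differentiate the identities $z_t(a_t)=\be(a_t)$ and $z_t(b_t)=\be(b_t-\ve)$ in time. By \eqref{eq:zG}, we have $z'(a)=\be'(a)+\frac12\ell'(a)z(a)$, and likewise at $b$. Therefore
\begin{equation}\label{eq:dz}
d_Iz(a)=-\tfrac12\ell'(a)z(a)\,da,\qquad d_Iz(b)=-\tfrac12\ell'(b)z(b)\,db.
\end{equation}
The interval moves only when $Y\in\{a,b\}$, so \eqref{eq:N} gives $d_Iz(Y)=z(Y)\,dN/N$. In It\^o's formula for $Z$, the terms in $da$, $db$ and $dN$ thus cancel. The $dt$-terms vanish by \eqref{eq:lin}. This proves property (iii) of Definition~\ref{def:shadow}.

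For property (i), differentiate $c_I\cdot z_I=\psi$ with respect to the endpoints and use \eqref{eq:dz}. This yields
\[
z(a)\cdot d\varphi=\psi(a)\big(dN+\tfrac12N\ell'(a)\,da\big),\qquad
z(b)\cdot d\varphi=\psi(b)\big(dN+\tfrac12N\ell'(b)\,db\big).
\]
The first expression vanishes on $\{Y=a\}$ and the second on $\{Y=b\}$. Hence $d\varphi^0+\tilde S\,d\varphi^1=0$. Inserting this into the other expression, we obtain
\[
(e^{a+r}-e^a)\,d\varphi^1=\tfrac12N\big(\ell'(b)\,db-\ell'(a)\,da\big)\times
\begin{cases}\psi(b)/z^0(b)&\text{on }\{Y=a\},\\ \psi(a)/z^0(a)&\text{on }\{Y=b\}.\end{cases}
\]
The factor on the left has the sign of $b-a$. Both $da$ and $db$ have the sign of $a-b$ on $\{Y=a\}$, and that of $b-a$ on $\{Y=b\}$. By Lemma~\ref{lem:max}(i), the strategy buys on the first set and sells on the second, and it trades whenever the interval moves. So $\tilde S$ is a shadow price.

It remains to check the hypotheses of Proposition~\ref{prop:unique}. The volatility of $\tilde S$ is $\sigma_te^{-\ell_t(Y_t)}>0$, which gives (a). Lemma~\ref{lem:drag}(ii) gives (b). Until the first trade after time $t$, the process $Y$ stays in the compact interval $I_t$, so Lemma~\ref{lem:solv} gives (c).
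\end{proof}

We can now answer the question from the introduction.

\begin{theorem}[Composition law]\label{thm:main}
Assume \eqref{A}, and let $\lambda,\lambda'\in(0,1)$. Then the pair $((1-\lambda')\tilde S^\lambda,\tilde S^\lambda)$ has exactly one shadow price, namely $\tilde S^{\lambda\oplus\lambda'}$. Its strategy is $\varphi^{\lambda\oplus\lambda'}$.
\end{theorem}

\begin{proof}
Write $\tilde S=\tilde S^\lambda$, and mark all objects belonging to $\hat\lambda=\lambda\oplus\lambda'$ with a hat; in particular $\hat S=\tilde S^{\hat\lambda}$. The intervals $I_0$ and $\hat I_0$ share the endpoint $a_0$, and $U_\ve\le U_{\hat\ve}$. Lemma~\ref{lem:drag}(i) gives $I_t\subset\hat I_t$ for all $t$.

Now replace $\lambda$ by $\hat\lambda$ in \eqref{eq:areas}. Both domains of integration grow, and by \eqref{eq:k} so does the integrand. The first identity therefore gives $\hat S\le\tilde S$, and the second gives $\hat S/(1-\hat\lambda)\ge\tilde S/(1-\lambda)$. Altogether,
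\begin{equation}\label{eq:chain}
(1-\hat\lambda)S\le(1-\lambda')\tilde S\le\hat S\le\tilde S\le S.
\end{equation}
When $\hat\varphi$ buys, $\hat S=S$ and hence $\hat S=\tilde S$. When it sells, $\hat S=(1-\hat\lambda)S$ and hence $\hat S=(1-\lambda')\tilde S$. By \eqref{eq:chain}, its liquidation value in the new market is at least that in the market $((1-\hat\lambda)S,S)$. Property (iii) does not involve the spread. So $\hat S$ is a shadow price for the new market.

Hypotheses (a) and (b) of Proposition~\ref{prop:unique} were checked above, and (c) carries over by \eqref{eq:chain}.
\end{proof}

\begin{corollary}\label{cor:mono}
Under \eqref{A}, the following statements hold path by path.
\begin{enumerate}
\item[(i)] At every time, $\tilde S^\lambda$ is nonincreasing and $\tilde S^\lambda/(1-\lambda)$ is nondecreasing in $\lambda$.
\item[(ii)] At every time, the volatility $\sigma_te^{-\ell_t(Y_t)}$ of $\tilde S^\lambda$ is nonincreasing in $\lambda$ if $\Gamma>0$, and nondecreasing if $\Gamma<0$.
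\item[(iii)] Let $\lambda<\hat\lambda$. In every time interval in which $\varphi^{\hat\lambda}$ buys (resp.\ sells), so does $\varphi^\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is \eqref{eq:chain}, and (ii) follows from $I_t\subset\hat I_t$ and Lemma~\ref{lem:max}. For (iii), both strategies buy at time zero. If $\hat I$ moves to the left in some time interval, then this interval contains $s<t$ with $m_t\le Y_t=\hat m_t<\hat m_s\le m_s$. So $I$ moves to the left as well. Moves to the right are symmetric.
\end{proof}

\subsection{The Black-Scholes model}
Let $\sigma$ and $0<\theta\ne1$ be constant. Then $h=b-a$ is constant, and \eqref{eq:scalar} reads
\[
\frac{\sinh((\theta-\frac12)h)}{2\theta-1}=\sinh\frac{h-\ve}2,
\]
with left-hand side $h/2$ for $\theta=\frac12$. The function $g$ of \cite[Lemma~4.3]{GMS} is positive, increasing, and fractional linear in $s^{1-2\theta}$ (in $\log s$ for $\theta=\frac12$). Hence $g(e^y)$ is a ratio of positive solutions of \eqref{eq:lin} with Wronskian one. Its pasting conditions identify these solutions with \eqref{eq:zI}. So $\tilde S^\lambda$ is the process constructed in~\cite{GMS}, with $\bar s=e^h$. Let $\delta(\lambda)$ be its frictionless optimal growth rate, which is computed in \cite[Proposition~5.4]{GMS}.

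\begin{corollary}
In the Black-Scholes model with $0<\theta\neq1$, and for all $\lambda,\lambda'\in(0,1)$, the strategy $\varphi^{\lambda\oplus\lambda'}$ is growth-optimal for $((1-\lambda')\tilde S^\lambda,\tilde S^\lambda)$. The optimal growth rate is $\delta(\lambda\oplus\lambda')$.
\end{corollary}

\begin{proof}
Let $\hat V$ be the wealth of this strategy at its shadow price. If $V$ is the liquidation value of any solvent self-financing strategy, the first step in the proof of Proposition~\ref{prop:unique} gives $\E[V_T/\hat V_T]\le1$. Hence $\E[\log V_T]\le\E[\log\hat V_T]$. By translation invariance, Lemma~\ref{lem:solv} and \eqref{eq:chain}, the liquidation value of $\varphi^{\lambda\oplus\lambda'}$ is at least a positive constant times $\hat V$.
\end{proof}

\section{Limits of the composition law}\label{sec:limits}

\subsection{Sign changes of $\Gamma$}
We now drop \eqref{A}. Call $y_0$ a \emph{nondegenerate zero} if $\theta$ is $C^\infty$ near $y_0$ and
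\[
\Gamma(y_0)=0,\qquad\Gamma'(y_0)\Gamma''(y_0)\ne0.
\]
At such a point the frictionless investor reverses her direction of trading. With a spread, trading stops at a nearby point which depends on the spread, and this is incompatible with \eqref{eq:nest}.

To prove this, we compare an arbitrary shadow price with a candidate that is tangent to the bid and ask prices at three points. Its construction is deferred to the appendix.

\begin{lemma}\label{lem:tri}
Let $y_0$ be a nondegenerate zero with $\Gamma'(y_0)>0$. For all small $\ve>0$ there are points $d_-<b_-<a<b_+<d_+$, a solution $\ell$ of \eqref{eq:ell} on $[d_-,d_+]$, and a primitive $G$ of $e^{-\ell}$ with the following properties.
\begin{enumerate}
\item[(i)] $y-\ve\le G(y)\le y$ on $[d_-,d_+]$. Equality holds on the left exactly at $b_\pm$, and on the right exactly at $a$ and $d_\pm$.
\item[(ii)] $b_\pm-y_0\sim\pm(12\ve/|\Gamma'(y_0)|)^{1/4}$ and $a-y_0=O(\ve^{1/2})$. The map $\ve\mapsto a$ is injective.
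\item[(iii)] With $z$ as in \eqref{eq:zG} and $\psi=c\cdot z$, we have $c^0+c^1s>0$ for $e^{d_--\ve}\le s\le e^{d_+}$.
\end{enumerate}
If $\Gamma'(y_0)<0$, the same holds with the two equality sets in (i) exchanged.
\end{lemma}

Observe that $\int_0^Y\psi^{-2}$ is a local martingale with quadratic variation $\int\psi(Y)^{-4}\sigma^2dt$. Hence, from any finite stopping time on, $Y$ leaves each bounded open interval around its position in finite time. It does so through either end with positive conditional probability.

\begin{lemma}\label{lem:comp}
In the setting of Lemma~\ref{lem:tri} with $\Gamma'(y_0)>0$, let $\tilde S$ be any shadow price for $((1-\lambda)S,S)$, with strategy $\varphi$. Put $B=c^0\varphi^1-c^1\varphi^0$. Almost surely, the following holds at all times.
\begin{enumerate}
\item[(i)] If $Y\in(d_-,d_+)$ and $B\ge0$, then $\tilde S\le e^{G(Y)}$, strictly if $B>0$.
\item[(ii)] If $Y\in(b_-,b_+)$ and $B\le0$, then $\tilde S\ge e^{G(Y)}$, strictly if $B<0$.
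\item[(iii)] From any visit of $Y$ to $b_+$ on, $B\le0$ as long as $Y$ stays in $(d_-,d_+)$. From any visit to $a$ on, $B\ge0$ as long as $Y$ stays in $(b_-,b_+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work at times when $Y\in[d_-,d_+]$. Since $dB=(c^0+c^1\tilde S)\,d\varphi^1$, purchases raise $B$ and sales lower it. Let $\Phi$ be a primitive of $(c^0+c^1s)^{-2}$, and consider the bounded process
\[
D=\Phi(\tilde S)-\Phi(e^{G(Y)}).
\]
The derivative of $\Phi(e^G)$ is $\psi^{-2}$, so the second term has no drift. Definition~\ref{def:shadow}(iii) implies that $\tilde S$ has drift $(\varphi^1/\tilde V)\,d\langle\tilde S\rangle$. By It\^o's formula, the drift of $D$ is
\begin{equation}\label{eq:drift}
\frac{B}{\tilde V\,(c^0+c^1\tilde S)^3}\,d\langle\tilde S\rangle.
\end{equation}

By the optional section theorem, it suffices to prove (i) at stopping times $\tau$. Suppose first that $Y_\tau\in(d_-,d_+)$, $B_\tau\ge0$ and $D_\tau>0$ on an event of positive probability. As $D\le0$ when $Y=d_\pm$, the process $D$ reaches zero no later than $Y$ leaves $(d_-,d_+)$. Until it does, $\tilde S$ is above the bid, so there are no sales and $B\ge0$. By \eqref{eq:drift}, $D$ is then a bounded submartingale running from a positive value to zero. This is impossible.

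Suppose next that $B_\tau>0$ and $D_\tau=0$. By right-continuity, $B$ stays positive and $Y$ stays in $(d_-,d_+)$ for a positive amount of time. During this time $D$ is a nonpositive submartingale started at zero, so it vanishes. Then $\tilde S=e^{G(Y)}$ has strictly increasing quadratic variation, and the drift \eqref{eq:drift} is strictly positive. This contradiction proves (i).

Part (ii) follows in the same way. Here $D\ge0$ when $Y=b_\pm$, and there are no purchases while $D<0$.

For (iii), we have $\tilde S\ge e^{G(Y)}$ at each visit to $b_+$, and also at each purchase. By (i), $B\le0$ at all such times with $Y\in(d_-,d_+)$. Since $B$ is right-continuous and rises only through purchases, it cannot become positive. The second assertion follows symmetrically from (ii).
\end{proof}

\begin{theorem}\label{thm:fail}
Suppose that $\Gamma$ has a nondegenerate zero. Then there is $\lambda_0>0$ such that the following holds for $0<\lambda'\le\lambda\le\lambda_0$. If $\tilde S$ and $\hat S$ are any shadow prices for $S$ with the spreads $\lambda$ and $\lambda\oplus\lambda'$, then $\hat S$ leaves $[(1-\lambda')\tilde S,\tilde S]$ with positive probability.
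\end{theorem}

\begin{proof}
Let $\Gamma'(y_0)>0$. Apply Lemma~\ref{lem:tri} to both spreads, using hats for the larger one. Since $\ve<\hat\ve\le2\ve$, part (ii) of that lemma shows, for small $\lambda_0$, that $a$ and $\hat a$ are distinct points of $O=(b_-,b_+)\cap(\hat b_-,\hat b_+)$.

With positive probability, $Y$ reaches $\hat b_+$, then reaches $a$ before leaving $(\hat d_-,\hat d_+)$, and then reaches $\hat a$ before leaving $O$. At that moment $\hat B\le0\le B$ by Lemma~\ref{lem:comp}(iii). Parts (i) and (ii) now give
\[
\tilde S\le e^{G(\hat a)}<e^{\hat a}=e^{\hat G(\hat a)}\le\hat S.
\]

If $\Gamma'(y_0)<0$, the proof of Lemma~\ref{lem:comp} applies to $(-B,-D)$, with purchases and sales exchanged. On the same event we obtain
\[
\hat S\le e^{\hat G(\hat a)}=e^{\hat a-\hat\ve}<(1-\lambda')e^{G(\hat a)}\le(1-\lambda')\tilde S.\qedhere
\]
\end{proof}

Combining Theorems~\ref{thm:shadow}, \ref{thm:main} and~\ref{thm:fail} gives a characterization.

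\begin{corollary}\label{cor:iff}
Let $\theta$ be smooth, positive and bounded. Suppose that all zeros of $\Gamma$ are nondegenerate and that $\liminf_{|y|\to\infty}|\Gamma(y)|>0$. Then $S$ admits a family of shadow prices $(\tilde S^\lambda)_{0<\lambda<1}$ obeying the composition law if and only if $\Gamma$ has no zero.
\end{corollary}

Theorem~\ref{thm:fail} does not assert that shadow prices exist. In the standard mean-reverting model they do, so that it really is the composition which fails.

\begin{corollary}
Let $dY_t=\alpha(\bar y-Y_t)\,dt+\sigma\,dW_t$ with constants $\alpha,\sigma>0$ and $\bar y\in\R$, in the augmented filtration of $W$. Then shadow prices exist for all small spreads. For small $0<\lambda'\le\lambda$, no choice of them satisfies \eqref{eq:nest}.
\end{corollary}

\begin{proof}
With $\nu=\alpha/\sigma^2$ we have $\Gamma(y)=\frac14+\nu-\nu^2(y-\bar y)^2$. Its smaller zero $y_0$ is nondegenerate with $\Gamma'(y_0)>0$. So only existence remains to be shown.

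We use \cite[Theorems~2.10 and~3.2, Remark~2.13]{CSY}. Consider a continuous, strictly positive semimartingale on a compact time interval, which admits no unbounded profit with bounded risk and has finite optimal logarithmic utility. These results provide an optimal strategy $\varphi$ and a strictly positive local martingale $Z$ such that $Z^1/Z^0$ lies in the spread and equals the trading price at all trades. Moreover, $Z\cdot\varphi$ is a martingale, which the first-order condition for the logarithm makes identically one. In a Brownian filtration $Z$ is continuous, so Definition~\ref{def:shadow} is satisfied on that time interval.

Let $\zeta_n$ be the time at which $Y$ completes its $n$-th passage from $b_+$ to $a$ within $(d_-,d_+)$, and let $\zeta_n'$ be the next exit time from this interval. Then $\zeta_n\uparrow\infty$, and $\E[\zeta_n']<\infty$ by positive recurrence. It\^o's formula for $(Y-\bar y)^2$ gives $\E[\int_0^{\zeta_n'}\theta(Y_t)^2dt]<\infty$. After a deterministic time change from $[0,\infty]$ to $[0,1]$, the cited results thus apply to $S$ stopped at $\zeta_n'$. We obtain a shadow price $\tilde S^{(n)}$ with strategy $\varphi^{(n)}$ on $[0,\zeta_n']$.

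The proof of Lemma~\ref{lem:comp} never looks beyond the next exit from $(d_-,d_+)$, so it applies on $[0,\zeta_n']$. At each $\zeta_j$ with $j\le n$ it gives $B=0$ and $\tilde S^{(n)}=S$. In particular, $\varphi^{(n)}$ is a positive multiple of $c$ at these times. Put $\zeta_0=0$ and use $(\tilde S^{(n)},\varphi^{(n)})$ on $[\zeta_{n-1},\zeta_n]$. For $n\ge2$, multiply the strategy by the positive $\mathcal F_{\zeta_{n-1}}$-measurable factor which makes the holdings match. The pieces then fit together to a shadow price on $[0,\infty)$.
\end{proof}

\subsection{Comparison to the shadow prices for power utility}
We return to the Black-Scholes model with $\theta>0$. As in~\cite{GGMS}, an investor with risk aversion $0<\gamma\ne1$ maximizes the \emph{equivalent safe rate}
\[
\liminf_{T\to\infty}\frac1T\log\E\big[V_T^{1-\gamma}\big]^{1/(1-\gamma)}
\]
of her liquidation value $V\ge0$. We assume that her Merton proportion $\pi=\theta/\gamma$ differs from one.

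We recall the construction of~\cite{GGMS}. For $0<\omega<\min\{\pi,|1-\pi|\}$, put
\[
\pi_\pm=\pi\pm\omega,\qquad R(w)=w(1-w)-\gamma(w-\pi_-)(\pi_+-w).
\]
Choose $\omega$ such that $R$ has no zero in $[\pi_-,\pi_+]$ and
\begin{equation}\label{eq:gap}
\ve=\int_{\pi_-}^{\pi_+}\Big(\frac1{R(w)}-\frac1{w(1-w)}\Big)dw.
\end{equation}
The solution of $w'=R(w)$, $w(0)=\pi_-$, reaches $\pi_+$ at $h=\int_{\pi_-}^{\pi_+}dw/R(w)$, which has the sign of $1-\pi$. Drag the interval with endpoints $a_t$ and $a_t+h$ along $Y$, starting from $a_0=0$. With $\Upsilon=Y-a$ and $\logit w=\log|w/(1-w)|$, define
\begin{equation}\label{eq:Spower}
\log\tilde S=a+\logit w(\Upsilon)-\logit\pi_-.
\end{equation}
The associated strategy is given by $\varphi_0=x(1-\pi_-,\pi_-)$ and
\[
d\varphi^0/\varphi^0=w(\Upsilon)\,da,\qquad d\varphi^1/\varphi^1=(w(\Upsilon)-1)\,da.
\]

For small spreads, optimality of $\varphi$ is due to \cite[Theorems~2.2 and~2.3]{GGMS}. Since we need all spreads, the appendix includes a version of their verification argument.

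\begin{lemma}\label{lem:power}
\begin{enumerate}
\item[(i)] For each $\ve>0$ there is exactly one $\omega$ as above. Both $\omega$ and $\rho=|\logit\pi_+-\logit\pi_-|=|h-\ve|$ increase strictly with $\ve$.
\item[(ii)] We have $\log(S/\tilde S)=F(|\Upsilon|)$ with $F(s)=|s-v(s)|$, where $v(0)=0$,
\[
v'=1\mp q(v),\qquad q(v)=4\gamma\omega\,\frac{\sinh(v/2)\sinh((\rho-v)/2)}{\sinh(\rho/2)},
\]
and the upper sign applies if $\pi<1$. On $[0,|h|]$, the function $v$ increases from $0$ to $\rho$, the function $F$ increases from $0$ to $\ve$, and $F(|h|-s)=\ve-F(s)$.
\item[(iii)] The strategy $\varphi$ satisfies Definition~\ref{def:shadow}(i) with $P=S$. It maximizes the equivalent safe rate in the frictionless market $\tilde S$. Its liquidation value is at least a positive constant times $\tilde V$.
\item[(iv)] If $\pi>1$, then
\begin{equation}\label{eq:kappa}
\sinh(\kappa|h|/2)=\kappa\sinh(\rho/2),\qquad\kappa=\sqrt{1+4\gamma\pi(\pi-1)+4\gamma(\gamma-1)\omega^2}.
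\end{equation}
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:power}
Let $\tilde S$ and $\hat S$ be the processes \eqref{eq:Spower} for the spreads $\lambda$ and $\lambda\oplus\lambda'$, where $\lambda,\lambda'\in(0,1)$. Then $\hat S$ stays in $[(1-\lambda')\tilde S,\tilde S]$ if and only if
\begin{equation}\label{eq:crit}
|h|\le|\hat h|.
\end{equation}
In this case, $\hat\varphi$ trades only at the bid and ask prices of $((1-\lambda')\tilde S,\tilde S)$ and maximizes the equivalent safe rate in that market.

Condition \eqref{eq:crit} holds for all $\lambda,\lambda'$ if $\pi<1$ or $\gamma<1$. For fixed $\pi>1$, $\lambda$ and $\lambda'$, it fails for all sufficiently large $\gamma$ (with $\theta=\gamma\pi$).
\end{theorem}

\begin{proof}
Extend $q$ by zero outside $[0,\rho]$. It is then Lipschitz, and $F$ extends by the constant $\ve$ beyond $|h|$. The quotient
\[
\frac{\sinh((\rho-v)/2)}{\sinh(\rho/2)}=\cosh(v/2)-\coth(\rho/2)\sinh(v/2)
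\]
increases with $\rho$. Hence $q\le\hat q$, and the comparison theorem for scalar differential equations gives $F\le\hat F$ for either sign.

Suppose that \eqref{eq:crit} holds. By Lemma~\ref{lem:drag}(i), $|\Upsilon|\le|\hat\Upsilon|$ and $|h|-|\Upsilon|\le|\hat h|-|\hat\Upsilon|$. Therefore
\[
F(|\Upsilon|)\le\hat F(|\hat\Upsilon|),\qquad
\ve-F(|\Upsilon|)=F(|h|-|\Upsilon|)\le\hat F(|\hat h|-|\hat\Upsilon|)=\hat\ve-\hat F(|\hat\Upsilon|).
\]
This is \eqref{eq:chain}. As in Theorem~\ref{thm:main}, it follows that $\hat\varphi$ trades at the new bid and ask prices. Every strategy in the new market is dominated by frictionless trading at $\hat S$, so optimality follows from Lemma~\ref{lem:power}(iii).

Suppose instead that $|\hat h|<|h|$. Then $\Upsilon=\hat\Upsilon$ up to the finite time at which $\hat\Upsilon$ first reaches $\hat h$. At that time $\hat S=(1-\lambda')(1-\lambda)S<(1-\lambda')\tilde S$.

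It remains to examine \eqref{eq:crit}. If $\pi<1$, then $h=\rho+\ve$ increases with $\ve$. If $\pi>1$, then $|h|=\frac2\kappa\arsinh(\kappa\sinh(\rho/2))$. This expression increases with $\rho$ and, by concavity of $\arsinh$, decreases with $\kappa$. For $\gamma<1$, the number $\kappa$ decreases with $\ve$, so again $|h|$ increases.

Finally, fix $\pi>1$ and $\ve$, and let $\gamma\to\infty$. Then $\kappa\to\infty$. Since $\rho=\ve+|h|$, equation \eqref{eq:kappa} gives $(\kappa-1)|h|\le\ve+2\log(1+\kappa)$. Thus $|h|\to0$ and $\rho\to\ve$. The relation between $\rho$ and $\omega$ does not involve $\gamma$, so $\omega$ converges to a limit $\omega_\infty(\ve)>0$ which is strictly increasing in $\ve$. Now $\kappa\sim2\gamma\omega_\infty(\ve)$, and \eqref{eq:kappa} yields
\[
|h|\sim\frac{\log\gamma}{\gamma\,\omega_\infty(\ve)}.
\]
Hence $|h|/|\hat h|\to\omega_\infty(\hat\ve)/\omega_\infty(\ve)>1$.
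\end{proof}

In the last case, the wider spread makes the investor tolerate a wider range of portfolio weights. Nevertheless, a \emph{smaller} price move takes her from buying to selling.

\section*{Appendix. Proofs of Lemmas~\ref{lem:tri} and~\ref{lem:power}}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Write $\Gamma(y_0+s)=\Gamma_1s+\Gamma_2s^2+O(s^3)$, where $\Gamma_1\Gamma_2\ne0$. The substitution $\ell(y_0+\eta\xi)=\eta^3L(\xi)$ turns \eqref{eq:ell} into
\[
L''=-\frac{2\Gamma(y_0+\eta\xi)}{\eta}+\frac{1-e^{-2\eta^3L}}{2\eta}-\frac{\eta^3}2(L')^2
=-2\Gamma_1\xi-2\Gamma_2\eta\xi^2+O(\eta^2).
\]
The right-hand side extends smoothly to $\eta=0$. Take the initial values $L(0)=u$ and $L'(0)=\Gamma_1/3$. For small $(\eta,u)$ the solution exists on $[-2,2]$, depends smoothly on the parameters, and satisfies
\[
L(\xi)=u+\tfrac13\Gamma_1(\xi-\xi^3)-\tfrac16\Gamma_2\eta\xi^4+O(\eta^2)
\]
in $C^1[-2,2]$. It thus has exactly three zeros $\xi_-<\xi_0<\xi_+$. They are simple, close to $-1,0,1$, and smooth in $(\eta,u)$. Moreover,
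\[
\int_{\xi_-}^{\xi_+}\frac{1-e^{-\eta^3L}}{\eta^3}\,d\xi=2u-\frac{\Gamma_2}{15}\eta+O(\eta^2+u^2).
\]
By the implicit function theorem, this integral vanishes along a smooth curve $u=\Gamma_2\eta/30+O(\eta^2)$. On this curve, put $b_\pm=y_0+\eta\xi_\pm$ and
\[
a=y_0+\eta\xi_0=y_0-\frac{\Gamma_2}{10\Gamma_1}\eta^2+O(\eta^3).
\]

Let $Q(y)=\int_a^y(1-e^{-\ell})$ for $|y-y_0|\le2\eta$. Its only critical points are $a$ and $b_\pm$, and $Q(b_-)=Q(b_+)$. As $\eta\downarrow0$,
\[
\eta^{-4}Q(y_0+\eta\xi)\longrightarrow\tfrac1{12}\Gamma_1(2\xi^2-\xi^4)\qquad\text{in }C^1[-2,2].
\]
So $Q$ has two further zeros $d_\pm$, with $d_\pm-y_0\sim\pm\sqrt2\,\eta$. Set $\ve=|Q(b_\pm)|=|\Gamma_1|\eta^4/12+O(\eta^5)$. Both $\ve$ and $a-y_0$ are smooth in $\eta$, with nonzero leading terms. They are therefore strictly monotone for small $\eta>0$, which proves (ii). For (i), take $G(y)=y-Q(y)$ if $\Gamma_1>0$, and $G(y)=y-\ve-Q(y)$ if $\Gamma_1<0$.

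Finally, \eqref{eq:c} at the point $a$ gives
\[
c^0+c^1s=z^1(a)\psi(a)\Big[1+\big(\theta(a)-\tfrac12\ell'(a)\big)\big(se^{-G(a)}-1\big)\Big].
\]
In the range considered in (iii), the bracket is $1+O(\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
(i) We have $R(w)=w(1-w)+\gamma((w-\pi)^2-\omega^2)$, which decreases with $\omega$. For $\pi>1$ it is always negative on $[\pi_-,\pi_+]$. So in both cases the permitted values of $\omega$ form an interval $(0,\omega^*)$. The integrand in \eqref{eq:gap} increases with $\omega$ and equals
\[
\frac{\gamma(w-\pi_-)(\pi_+-w)}{w(1-w)}\cdot\frac1{R(w)}>0.
\]
For $\omega=\omega^*$, the polynomial $R$ vanishes at an interior point, or at an endpoint equal to $0$ or $1$. The first factor has a nonzero limit at that point, so the integral diverges. By monotone convergence, the integral increases continuously and strictly from $0$ to $\infty$ on $(0,\omega^*)$. Clearly $\rho$ increases with $\omega$.

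(ii) Define $v(|y|)=|\logit w(y)-\logit\pi_-|$. Then $v'=R(w)/(w(1-w))>0$. If $w_1,w_2$ both lie in $(0,1)$ or both in $(1,\infty)$, then
\begin{equation}\label{eq:sinh}
|w_1-w_2|=2\sqrt{w_1(1-w_1)w_2(1-w_2)}\,\sinh\tfrac12|\logit w_1-\logit w_2|. \tag{$*$}
\end{equation}
Applying this to the three pairs formed from $\pi_-,w,\pi_+$ gives
\[
\frac{\gamma(w-\pi_-)(\pi_+-w)}{|w(1-w)|}=q(v).
\]
Hence $v'=1\mp q(v)$ and $F'=q(v)\ge0$, and the formula for $\log(S/\tilde S)$ follows from \eqref{eq:Spower}. Since $q(\rho-v)=q(v)$, we have $v(|h|-s)=\rho-v(s)$. This gives the symmetry of $F$.

(iii) By construction, $\varphi^1\tilde S/\varphi^0=w/(1-w)$ and $\tilde V=\varphi^0/(1-w)>0$, where $w=w(\Upsilon)$. It follows that $d\varphi^0+\tilde S\,d\varphi^1=0$. The measure $da$ has the sign of $\pi-1$ on $\{\Upsilon=0\}$ and the opposite sign on $\{\Upsilon=h\}$. So $\varphi$ buys at the ask and sells at the bid.

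The ratio of the liquidation value to $\tilde V$ is a continuous function of $\Upsilon$, so it suffices to show that it is positive. For $\pi<1$, both positions are long. For $\pi>1$, we have $Y\ge a+h$, and the liquidation value is at least $\varphi^0+\varphi^1e^{a+h-\ve}=\varphi^0/(1-\pi_+)>0$.

To prove optimality, put $\beta=\frac12\gamma\sigma^2\pi_-\pi_+$ and
\[
f(y)=\exp\Big((1-\gamma)\int_0^yw\Big),\qquad J_t=e^{-(1-\gamma)\beta t}|\varphi_t^0|^{1-\gamma}f(\Upsilon_t).
\]
Since $w'=R(w)$, the function $f$ solves
\[
\tfrac12\sigma^2f''+(\theta-\tfrac12)\sigma^2f'=(1-\gamma)\beta f,
\]
and so does $fw=f'/(1-\gamma)$. Hence the three processes
\[
J,\qquad J/\tilde V=J(1-w)/\varphi^0,\qquad J\tilde S/\tilde V=Jw/\varphi^1
\]
have no $dt$-terms. Their $da$-terms cancel by the definition of $\varphi$, because $w'=w(1-w)$ at $0$ and $h$. So they are local martingales. Having bounded volatility, $J$ is a martingale.

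Every nonnegative frictionless wealth process $V$ started at $x$ therefore satisfies $\E[J_TV_T/\tilde V_T]\le J_0$. Jensen's inequality under the probability with density $J_T/J_0$ gives
\[
\E\big[(J_T/J_0)(V_T/\tilde V_T)^{1-\gamma}\big]^{1/(1-\gamma)}\le1,
\]
with equality for $V=\tilde V$. The variable $J_T\tilde V_T^{\gamma-1}e^{(1-\gamma)\beta T}$ lies between two positive constants independent of $T$. So the equivalent safe rate is at most $\beta$, and $\tilde V$ attains it.

(iv) The quadratic polynomial $R$ has discriminant $\kappa^2$, which exceeds one because $\omega<\pi-1$. Thus $w$ is a fractional linear function of $e^{\kappa y}$, and consequently
\[
(w(h)-w(0))^2=w'(0)\,w'(h)\,\frac{4\sinh^2(\kappa h/2)}{\kappa^2}.
\]
Insert $w'(0)=\pi_-(1-\pi_-)$ and $w'(h)=\pi_+(1-\pi_+)$, and compare with \eqref{eq:sinh}.
\end{proof}

\end{document}
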